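\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sF}{\mathbb{F}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\risk}{\mathcal{R}_\epsilon}
\newcommand{\softmax}{\operatorname{softmax}}

\title{A Short Proof of the Odd-$k$-Out Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-entropy training can make a classifier certain about inputs that it has rarely seen. Muttenthaler et al.\ showed that their odd-$k$-out (OKO) objective avoids this in a binary model problem: risk minimizers exist, and their confidence on a noise-free input tends to $2/3$ as that input becomes rare. We give a short, self-contained proof of this theorem. One midpoint inequality reduces the risk to a function of a single variable, and one derivative locates the minimum. No compactness or subsequence argument is needed. The same two steps show that the optimal prediction is unique and give its rate of convergence.
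\end{abstract}

\section{Introduction}
\label{sec:intro}

When an input always carries the same label in the training data, the cross-entropy loss rewards ever greater confidence in that label, however seldom the input occurs. \emph{Odd-$k$-out} learning (OKO), due to \citet{oko}, changes this incentive. It adds up the logits of several examples and asks the model for the class that appears twice among them.

Theorem~1 of \citet{oko} quantifies the effect in a problem with two classes and three inputs. One input is common and has a random label. The other two have total frequency $\epsilon$ and determine their labels. The theorem says that the OKO risk has a minimizer for each $\epsilon\in(0,1)$. It also says that, as $\epsilon\to0$, the predictions of any choice of minimizers tend to $[1/2,1/2]$ on the common input and to $[2/3,1/3]$ and $[1/3,2/3]$ on the rare ones.

The original proof \citep[Appx.~D]{oko} tabulates the risk as a sum of sixteen terms in three variables. It obtains a minimizer by compactness and sorts the terms by their order in $\epsilon$. Three further arguments with subsequences then show that one variable converges, that the other two stay bounded, and that only one limit point is possible. This leads to our question: Can the minimizers be found directly, for each fixed $\epsilon$?

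\paragraph{Contributions.}
\emph{They can. The minimizers are determined by the zero of one explicit increasing function, and the theorem can be read off from that function.}
\textbf{First}, we prove the full theorem in two steps, using only the strict convexity of $\log(1+e^{-z})$ and its first derivative. \textbf{Second}, these steps also show that the optimal prediction is \emph{unique}, that it is \emph{exactly} $[1/2,1/2]$ on the common input, and that it converges at \emph{rate} $O(\epsilon)$ on the rare inputs.

\section{Related Work}
\label{sec:related}

The objective, the model problem, and the limit theorem all belong to \citet{oko}, and theirs is the only earlier proof that we know of. Like them, we begin by replacing the two logits of an input by their difference. The fact that the limit is governed by sets with exactly one rare member is also visible in their proof. Their argument does not, however, use the symmetry between the two classes to eliminate variables.

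Averaging over a symmetry cannot increase a convex invariant risk. This principle is classical in statistical decision theory \citep{lehmann}. In machine learning, \citet[Props.~3 and~5]{lyle} apply it to data augmentation and feature averaging, and \citet{elesedy} split a predictor into symmetric and anti-symmetric parts to measure the gain under the squared loss. Our first step is an instance of this principle. What we add is a choice of coordinates for OKO in which the step takes one line and leaves a scalar problem.

For two classes and finitely many inputs, minimizing the OKO risk is a logistic regression on the input counts of a set. General criteria for the existence and uniqueness of logistic regression estimates are given by \citet{albert}. We do not need them, and our proof invokes no result from any of the works above.

\section{Method}
\label{sec:method}

We recall the OKO method of \citet{oko} for two classes. In this case a set has $k=1$ odd member and three members in all.

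\paragraph{Notation.}
Fix a distribution of examples $(x,y)$ with $y\in\{1,2\}$. To form a set $\gS$, draw the \emph{pair class} $y'$ uniformly from $\{1,2\}$. Given $y'$, draw three inputs independently: $x'_1$ and $x'_2$ from the distribution of inputs in class $y'$, and $x'_3$ from that of the other class.\footnote{This is the sampling law of the original theorem, as tabulated in \citet[Appx.~D]{oko}. Their description of training takes the pair to be two distinct examples from a finite dataset. Appx.~\ref{appx:distinct} treats that variant, which is not needed for Theorem~\ref{thm:main}.}

\paragraph{OKO objective.}
A model $f$ assigns to each input a vector of logits in $\R^2$. Its \emph{hard} OKO loss is the cross-entropy between the pair class and the summed logits,
\begin{equation}
\ell^{\mathrm{hard}}_{\mathrm{oko}}(\gS,f)
=-\log\Big[\softmax\big(f(x'_1)+f(x'_2)+f(x'_3)\big)\Big]_{y'}.
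\label{eq:loss}
\end{equation}

\section{Properties of OKO}
\label{sec:properties}

We now state the theorem, in the sharper form that our argument gives, and explain where its constants come from.

\paragraph{Confidence on rare inputs tends to $2/3$.}
Let $\sF$ consist of all functions $\{0,1,2\}\to\R^2$. Write $\mathscr{A}_\epsilon$ for the law of $\gS$ when the examples follow Table~\ref{tab:pmf}, and put
\[
\risk(f)=\E_{\gS\sim\mathscr{A}_\epsilon}\big[\ell^{\mathrm{hard}}_{\mathrm{oko}}(\gS,f)\big].
\]

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
 & $x=0$ & $x=1$ & $x=2$\\\hline
$y=1$ & $(1-\epsilon)/2$ & $\epsilon/2$ & $0$\\
$y=2$ & $(1-\epsilon)/2$ & $0$ & $\epsilon/2$
\end{tabular}
\caption{Joint probabilities of input and label in the model problem.}
\label{tab:pmf}
\end{table}

The existence and limit assertions below make up Theorem~1 of \citet{oko}. The complete proof is in Appx.~\ref{appx:proof}.

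\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$, the risk $\risk$ attains its minimum over $\sF$. There is a number $p_\epsilon$ such that $f$ is a minimizer if and only if
\begin{gather*}
\softmax(f(0))=[1/2,\,1/2],\\
\softmax(f(1))=[p_\epsilon,\,1-p_\epsilon],\qquad
\softmax(f(2))=[1-p_\epsilon,\,p_\epsilon].
\end{gather*}
With $r=\epsilon/(1-\epsilon)$, this number satisfies
\begin{equation}
0<3p_\epsilon-2<r^2+2r.
\label{eq:rate}
\end{equation}
In particular, for any choice of minimizers $f_\epsilon$, the predictions $\softmax(f_\epsilon(x))$ at $x=0,1,2$ converge to $[1/2,1/2]$, $[2/3,1/3]$, and $[1/3,2/3]$, respectively, as $\epsilon\to0$.
\end{theorem}

The value $2/3$ counts positions in a set. For small $\epsilon$, a rare input is nearly always accompanied by two copies of the uninformative input $0$, so it alone decides the prediction for the set. Its label is the pair class in two of the three positions that it can occupy. The terms $2r$ and $r^2$ in Eq.~\ref{eq:rate} bound the influence of sets with two and three rare members.

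\section{Conclusion}

The limit theorem for OKO follows from a midpoint inequality and a scalar first-order condition. Since these describe every minimizer at every $\epsilon$, existence, uniqueness, and convergence need no separate arguments. A limitation is that the reduction relies on the exact symmetry of Table~\ref{tab:pmf}. If the two rare inputs had different frequencies, a case outside the original theorem, the reduction would no longer apply as it stands.

\begin{thebibliography}{9}

\bibitem[Albert and Anderson(1984)]{albert}
A.~Albert and J.~A. Anderson.
\newblock On the existence of maximum likelihood estimates in logistic regression models.
\newblock \emph{Biometrika}, 71(1):1--10, 1984.

\bibitem[Elesedy and Zaidi(2021)]{elesedy}
B.~Elesedy and S.~Zaidi.
\newblock Provably strict generalisation benefit for equivariant models.
\newblock In \emph{International Conference on Machine Learning}, 2021. arXiv:2102.10333.

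\bibitem[Lehmann and Casella(1998)]{lehmann}
E.~L. Lehmann and G.~Casella.
\newblock \emph{Theory of Point Estimation}.
\newblock Springer, second edition, 1998.

\bibitem[Lyle et~al.(2020)]{lyle}
C.~Lyle, M.~van~der Wilk, M.~Kwiatkowska, Y.~Gal, and B.~Bloem-Reddy.
\newblock On the benefits of invariance in neural networks.
\newblock arXiv:2005.00178, 2020.

\bibitem[Muttenthaler et~al.(2024)]{oko}
L.~Muttenthaler, R.~A. Vandermeulen, Q.~Zhang, T.~Unterthiner, and K.-R. M\"uller.
\newblock Set learning for accurate and calibrated models.
\newblock In \emph{International Conference on Learning Representations}, 2024. arXiv:2307.02245.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{appx:proof}

Let $\sigma(z)=1/(1+e^{-z})$ and $\phi=-\log\sigma$. The derivative $\phi'(z)=-\sigma(-z)=\sigma(z)-1$ is strictly increasing, so $\phi$ is strictly convex.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
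\textbf{Reduction to one variable.}
Put $g(x)=f(x)_1-f(x)_2$, so that $\softmax(f(x))=[\sigma(g(x)),\sigma(-g(x))]$, and define $t,u,v$ by
\[
g(0)=u,\qquad g(1)=v+t,\qquad g(2)=v-t.
\]
As $f$ ranges over $\sF$, the triple $(t,u,v)$ ranges over all of $\R^3$.

Let $B_i$ be the indicator that $x'_i\neq0$. Given either value of $y'$, the variables $B_1,B_2,B_3$ are independent Bernoulli$(\epsilon)$. Set
\[
D=B_1+B_2-B_3,\qquad W=3u+(v-u)(B_1+B_2+B_3).
\]
If $y'=1$, then $\sum_i g(x'_i)=W+tD$ and the loss is $\phi(tD+W)$. If $y'=2$, then $\sum_i g(x'_i)=W-tD$ and the loss is $\phi(tD-W)$. By convexity,
\begin{equation}
\risk(f)=\E\left[\frac{\phi(tD+W)+\phi(tD-W)}{2}\right]\ \ge\ \E\big[\phi(tD)\big]=:L(t).
\label{eq:midpoint}
\end{equation}
By strict convexity, equality holds exactly when $W=0$ almost surely. This is equivalent to $u=v=0$, since $W$ takes the values $3u$ and $2u+v$ with positive probability. Hence $f$ minimizes $\risk$ if and only if $u=v=0$ and $t$ minimizes $L$.

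\medskip\noindent\textbf{The scalar problem.}
We have $D=-1$ when $B_1B_2B_3$ is the string $001$; $D=1$ when it is $100$, $010$, or $111$; $D=2$ when it is $110$; and $D=0$ otherwise. With $c=\epsilon(1-\epsilon)^2$, the values $-1,1,2$ thus have probabilities $c$, $(2+r^2)c$, and $rc$. From $L'(t)=-\E[D\,\sigma(-tD)]$ we get
\begin{align}
L'(t)/c&=\sigma(t)-(2+r^2)\,\sigma(-t)-2r\,\sigma(-2t)\notag\\
&=3\sigma(t)-2-r^2\sigma(-t)-2r\,\sigma(-2t).
\label{eq:derivative}
\end{align}
This is continuous and strictly increasing in $t$, with limits $-2-r^2-2r$ at $-\infty$ and $1$ at $+\infty$. So it has exactly one zero $t_\epsilon$, which is the unique minimizer of $L$. The minimizers of $\risk$ therefore exist and are as stated, with $p_\epsilon=\sigma(t_\epsilon)$. Finally, $L'(t_\epsilon)=0$ says that
\[
3p_\epsilon-2=r^2\sigma(-t_\epsilon)+2r\,\sigma(-2t_\epsilon).
\]
Since $0<\sigma<1$, this gives Eq.~\ref{eq:rate}, and so $p_\epsilon\to2/3$ as $\epsilon\to0$.
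\end{proof}

\section{Sampling the Pair Without Replacement}
\label{appx:distinct}

Suppose that each class consists of $j\ge1$ examples at its rare input and $m\ge2$ examples at input $0$, so that $\epsilon=j/(j+m)$. Suppose also that the pair is drawn without replacement. The law of $(B_1,B_2,B_3)$ still does not depend on $y'$, and the strings $000$ and $001$ still have positive probability. The reduction to one variable is therefore unchanged.

Counting examples shows that the probabilities of $D=-1,1,2$ are now in the ratio
\[
m(m-1)\ :\ 2m^2+j(j-1)\ :\ m(j-1).
\]
So Eq.~\ref{eq:derivative} holds with $c=P(D=-1)$ and with the coefficients $r^2$ and $2r$ replaced by
\[
\alpha=\frac{2m+j(j-1)}{m(m-1)}>0\qquad\text{and}\qquad\beta=\frac{2(j-1)}{m-1}\ge0.
\]
As before, minimizers exist and have the form given in Theorem~\ref{thm:main}, now with a confidence $p$ that satisfies $0<3p-2<\alpha+\beta$. If $\epsilon\to0$, then $m\to\infty$ and $j/m\to0$. Hence $\alpha+\beta\to0$, and the limits are the same.

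For this variant the condition $m\ge2$ cannot be dropped. If $m=1$, then $D\ge0$ always and $P(D=1)>0$. In that case $L$ is strictly decreasing, and by Eq.~\ref{eq:midpoint} no minimizer exists.

\end{document}
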